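# On the Minimax Regret of Dynamic Pricing with Covariates and Limited Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one or several products over $T$ periods from a stock that cannot be replenished. Demand follows a generalized linear model in the prices and in covariates $x_t\in\mathbb R^d$, with unknown coefficients. We determine the minimax regret for *every* set of covariate sequences and *every* convex set of parameters, up to a factor $O((d\log T)^3)$ and an additive $O(\log T)$, provided that profit is curved and the inventory binds. The answer is the largest budget $R$ for which two instances call for plans that differ by $R$, while no price experiment of cost $R$ separates them in time. One certainty-equivalent algorithm attains it. For linear demand with known future covariates, an explicit convex program gives the regret up to a factor $O(\log T)$ and the additive cost of unconstrained learning. Inventory can move the dimension into the exponent: if the covariates are polynomial trends or seasonal harmonics, the minimax regret is $\tilde\Theta(T^{1-1/(2d-1)})$, even when the seller knows them all in advance.

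## 1 Introduction

An airline opens a flight for sale with a fixed number of seats. It often knows a good deal about the covariates to come, such as days to departure and holidays, but it must learn how they affect demand. Without an inventory limit, learning about late customers can wait until they arrive. With a limit it cannot, because today's price depends on how many seats should be kept for them.

Existing theory falls into three groups.

1. *Unknown demand, unlimited inventory.* Regret of order $\sqrt T$ is attainable for arbitrary covariates.
2. *Limited inventory, known or fully observed rewards.* Non-stationarity is harmless when it can be forecast.
3. *Unknown demand and limited inventory.* Regret of order $\sqrt T$ is attainable near stationarity. Wang, Talluri and Li (2021) prove the bound $\tilde O(d\sqrt T+\mathcal W_T)$, where $\mathcal W_T$ is the Wasserstein variation of the covariate distributions. They give an example in which the second term is needed.

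A trend or a seasonal pattern has $\mathcal W_T$ of order $T$, so the last bound is uninformative for them. We ask what the best possible regret is, given whatever the seller knows about the covariates. Our contributions are as follows.

- **A general characterization.** For any set of covariate sequences and any convex parameter set, we define a *critical budget* by comparing pairs of instances. It equals the minimax regret up to the factors stated in the abstract (Theorems 1 and 2). The result covers networks of resources with cross-price effects, and also unlimited inventory. It implies that forecasting the covariates and learning demand are, together, essentially no harder than the harder of the two (Corollary 1).
- **A formula for linear demand.** For a known covariate sequence, the regret is given by an experimental design problem, with no multiplicative loss in $d$ (Theorem 3).
- **New rates.** The minimax regret is $\tilde\Theta(T^{2/3})$ for a linear trend and $\tilde\Theta(T^{4/5})$ for one sinusoidal season. Every exponent in $[1/2,1)$ occurs (Corollary 2). For independent covariates with no forecast, the cost of distribution shift is quadratic in the Wasserstein distances (Theorem 4).

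§2 states the model. §3 defines the critical budget and gives the lower bound. §4 presents the algorithm, §5 derives explicit rates, and §6 concludes. Proofs are in the appendix.

### 1.1 Literature Review

| Paper | Inventory | Covariates | Demand | Regret |
|---|---|---|---|---|
| Jasin (2014) | limited | none | known | $O(\log T)$ |
| Ban and Keskin (2021) | unlimited | i.i.d. | unknown | $\tilde O(d\sqrt T)$ |
| Xu and Wang (2024) | unlimited | arbitrary | unknown | $\tilde\Theta(\sqrt{dT})$, worst case |
| Wang, Talluri and Li (2021) | limited | independent | unknown | $\tilde O(d\sqrt T+\mathcal W_T)$ |
| This paper | binding or unlimited | any given set | unknown | tight up to logarithms for fixed $d$ |

*Table 1: Summary of results. Regularity conditions differ between rows.*

Our model is the network model of Gallego and van Ryzin (1997) with covariates. Besbes and Zeevi (2012) and Ferreira et al. (2018) study learning in its stationary version, and Ao et al. (2026) study the value of prior information about demand. For non-stationary allocation with observed rewards, Jiang et al. (2020) use distributional forecasts and Feng et al. (2026) use one historical sample. Under bandit feedback, Liu et al. (2022) use variation budgets and Lyu and Cheung (2023) use predictions of demand volume. The closest work is Section 5 of Wang, Talluri and Li (2021). We know of no earlier bounds that match for each covariate sequence, or each set of sequences.

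Several ideas are borrowed. The critical budget is analogous to the modulus of continuity of Donoho and Liu (1991) and the decision-estimation coefficient of Foster et al. (2021), though here the decisions change over time and share one stock. Hiding a change in demand at the optimal price goes back to Broder and Rusmevichientong (2012). Our inventory feedback adapts the price correction of Jasin (2014). The rule for when to experiment comes from selective sampling (Cesa-Bianchi et al. 2009), and the rule for when to refit comes from Abbasi-Yadkori et al. (2011).

## 2 Problem Setup

There are $n$ products and $m\ge0$ resources. A unit of product $j$ consumes column $j$ of a matrix $A\in[0,1]^{m\times n}$ of rank $m$. The initial inventory is $C_1=C$. In period $t$ the seller sees $x_t\in\mathcal X$, posts $p_t\in[\underline p,\bar p]^n$ with $\underline p\ge0$, and observes

$$D_t=q(x_t,p_t;\theta)+\epsilon_t,\qquad q(x,p;\theta)=g\big(\theta^\top z(x,p)\big),\qquad z(x,p)=(1,p)\otimes x .$$

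The known link $g$ acts coordinatewise, and $\theta\in\mathbb R^{(n+1)d\times n}$ is unknown. Given the past and the price, the coordinates of $D_t$ are independent Bernoulli variables. Our upper bounds use only that $D_t\in[0,1]^n$ and that $\epsilon_t$ has conditional mean zero. Inventory evolves as $C_{t+1}=C_t-AD_t$. Sales end at the first period whose demand cannot be met.

Write $\theta[x]$ for the matrix of intercepts and price coefficients at $x$, so that $\theta^\top z(x,p)=\theta[x]^\top(1,p)$. Norms are Euclidean or Frobenius, and $\|\Delta\|_G^2=\operatorname{tr}(\Delta^\top G\Delta)$.

A *calendar* is a sequence $\mathbf x=(x_1,\dots,x_T)$. The seller knows that $\mathbf x\in\mathcal S$ and $\theta\in\Theta$, where $\mathcal S\subseteq\mathcal X^T$ is an **arbitrary** nonempty set. A singleton $\mathcal S$ is a perfect forecast, and $\mathcal S=\mathcal X^T$ is no forecast. We call $I=(\mathbf x,\theta)\in\mathcal S\times\Theta$ an *instance*.

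**Assumption 1 (Boundedness).** $\mathcal X$ lies in the unit ball. $\Theta$ is compact and convex, and $\|\theta\|\le\bar\theta$ on $\Theta$.

**Assumption 2 (Properties of $g$).** On a fixed compact interval containing all coordinates of all $\theta^\top z(x,p)$, the link is twice continuously differentiable, $0<g<1$, and $g'\ge\underline g>0$.

**Assumption 3 (Curvature and binding inventory).** There are $\sigma,\rho>0$ and a compact set $\mathcal M\subset(0,\infty)^m$ such that the following hold for all $x\in\mathcal X$, $\theta\in\Theta$ and $\mu\in\mathcal M$.

(a) Demand is decreasing: $y^\top\nabla_pq(x,p;\theta)\,y\le-\sigma\|y\|^2$ for all $y$ and all feasible $p$.

(b) The profit $\Pi(p)=(p-A^\top\mu)^\top q(x,p;\theta)$ has a maximizer $p^*=p^*(x,\theta,\mu)$ in $[\underline p+\rho,\bar p-\rho]^n$, and $\Pi(p^*)-\Pi(p)\ge\sigma\|p-p^*\|^2$. We write $f(x,\theta,\mu)=Aq(x,p^*;\theta)$ for the resulting consumption.

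(c) Each instance has a shadow price $\mu(I)\in\mathcal M$ with $\sum_tf(x_t,\theta,\mu(I))=C$.

The case $m=0$ is unlimited inventory, and all inventory terms then vanish.

By the *single-product model* we mean $n=m=1$, $A=1$, $\theta=(\alpha,\beta)$ and $gg''<2(g')^2$. This is the model of Wang, Talluri and Li (2021) with their concavity condition made strict. It includes the linear, logit, probit and exponential links. With $u=x^\top(\alpha+p\beta)$ and $\psi(u)=u+g(u)/g'(u)$, we have $\psi'>0$ and $\Pi'(p)=g'(u)[\psi(u)-x^\top(\alpha+\mu\beta)]$. An interior maximizer therefore has quadratic growth, and

$$f(x,\theta,\mu)=Q\big(x^\top(\alpha+\mu\beta)\big),\qquad Q=g\circ\psi^{-1},\tag{1}$$

where $Q'$ is positive and bounded away from zero and infinity. As an example, let the first covariate be constant and let $\Theta$ be a small ball around a covariate-free demand curve. The assumptions then hold for all calendars if that curve has demand $C/T$ at an interior price above its monopoly price.

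**Performance measure.** A policy $\pi$ maps $x_1,\dots,x_t$, the demands $D_1,\dots,D_{t-1}$ and a random seed to $p_t$. Let $\mathrm{Rev}^\pi(I)$ be its expected revenue, and let $\mathrm{OPT}(I)$ be the best expected revenue of a policy that knows $I$. Define

$$\mathrm{Reg}^\pi(I)=\mathrm{OPT}(I)-\mathrm{Rev}^\pi(I),\qquad \mathrm{Reg}^*(\mathcal S,\Theta)=\inf_\pi\sup_{I\in\mathcal S\times\Theta}\mathrm{Reg}^\pi(I).$$

We assume $T\ge\max(d,3)$ and put $L=\log T$ and $\ell_t=T-t+1$. The symbols $\lesssim$, $\asymp$ and $K$ refer to constants that depend only on $n,m,A,g$, the price range and the bounds in the assumptions. They do not depend on $d$, $T$, $C$, $\mathcal S$ or the shape of $\Theta$.

## 3 Critical Budget and Regret Lower Bound

The *plan* of an instance consists of its prices and of the stock it reserves for periods $t,\dots,T$:

$$p_t(I)=p^*(x_t,\theta,\mu(I)),\qquad U_t(I)=\sum_{s\ge t}f(x_s,\theta,\mu(I)).$$

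We measure the disagreement between two plans at time $t$ by

$$\mathrm{Gap}_t(I,I')=\sum_{s\le t}\|p_s(I)-p_s(I')\|^2+\frac{\|U_t(I)-U_t(I')\|^2}{\ell_t}.$$

The first term is the cost of having posted the wrong prices. The second is the cost of correcting the wrong stock in the time that remains. Note that $\sqrt{\mathrm{Gap}_t}$ satisfies the triangle inequality.

**Definition 1 (Critical budget).** The instance $I'=(\mathbf x',\theta')$ is *$R$-confusable with $I=(\mathbf x,\theta)$ at time $t$* if the calendars agree through period $t$ and every feasible price path satisfies

$$\sum_{s<t}\|p_s-p_s(I)\|^2\le R\quad\Longrightarrow\quad\sum_{s<t}\|(\theta'-\theta)^\top z(x_s,p_s)\|^2\le1 .$$

The *critical budget* $\mathcal E(\mathcal S,\Theta)$ is the supremum of $1$ and all $R\ge1$ for which there are $t,I,I'$ such that $I'$ is $R$-confusable with $I$ at time $t$ and $\mathrm{Gap}_t(I,I')\ge R$.

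The definition involves neither policies nor probability. The path $p_s(I)$ costs nothing, so the information that optimal prices give for free is counted.

**Theorem 1 (Regret Lower Bound).** *Under Assumptions 1–3, let $I'$ be $R$-confusable with $I$ at time $t$, where $1\le R\le\mathrm{Gap}_t(I,I')$. Then every policy satisfies*

$$\mathrm{Reg}^\pi(I)+L\gtrsim R\qquad\text{or}\qquad \mathrm{Reg}^\pi(I')+L\gtrsim\mathrm{Gap}_t(I,I').$$

*In particular, $\mathrm{Reg}^*(\mathcal S,\Theta)+L\gtrsim\mathcal E(\mathcal S,\Theta)$.*

This bound considers one pair and one date, and it lets the seller tailor the experiment to that pair. A real policy must handle all pairs and all dates at once, and it cannot revisit past covariates. The next section shows that this costs only a factor polynomial in $dL$.

## 4 Certainty-Equivalent Pricing with Inventory Tracking

### 4.1 Algorithm

Let $z_s=z(x_s,p_s)$ and let $\Gamma_g$ be an antiderivative of $g$. We use the regularized quasi-likelihood estimator

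$$\hat\theta_t=\arg\max_{\theta\in\Theta}\ \sum_{s\le t}\sum_{j\le n}\big[D_{sj}\,\theta_j^\top z_s-\Gamma_g(\theta_j^\top z_s)\big]-\tfrac12\underline g\|\theta\|^2 .$$

Given a target price $\hat p_t\in[\underline p+\rho,\bar p-\rho]^n$ and a target stock $\hat U_t$, the *tracking price* is

$$p_t=\hat p_t+\chi_t\,\kappa A^\top\mathrm{Proj}\Big(\frac{\hat U_t-C_t}{\ell_t}\Big).\tag{2}$$

Here $\chi_t\in\{0,1\}$ is a fresh fair coin, $\kappa=2/(\sigma\lambda_{\min}(AA^\top))$, and $\mathrm{Proj}$ projects onto the ball of radius $r=\rho/(\kappa\|A\|)$. The coin ensures that the target price itself is tried half of the time.

**Algorithm 1.** The input is a number $N\ge1$. Set $W_0=\mathrm{Id}_d$ and $G_0=\mathrm{Id}_{(n+1)d}$. For $t=1,\dots,T$:

1. *Refit.* If $t=1$, or if $\det G_{t-1}$ has more than doubled since the last refit, set $\tilde\theta_t=\hat\theta_{t-1}$. Otherwise set $\tilde\theta_t=\tilde\theta_{t-1}$.
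2. *Plan.* Observe $x_t$. Choose any $\mathbf x^{(t)}\in\mathcal S$ that begins with $x_1,\dots,x_t$. Put $\hat I_t=(\mathbf x^{(t)},\tilde\theta_t)$, $\hat p_t=p_t(\hat I_t)$ and $\hat U_t=U_t(\hat I_t)$.
3. *Experiment* if $x_t^\top W_{t-1}^{-1}x_t>1/N$. Post a uniformly random vertex of the price box. Set $W_t=W_{t-1}+x_tx_t^\top$ and $G_t=G_{t-1}+\mathrm{Id}_{n+1}\otimes x_tx_t^\top$.
4. *Track* otherwise. Post the price (2). Set $W_t=W_{t-1}$ and $G_t=G_{t-1}+z(x_t,\hat p_t)z(x_t,\hat p_t)^\top$.

### 4.2 Regret Analysis

**Theorem 2 (Regret Upper Bound).** *Under Assumptions 1–3, there is a constant $K_0$ such that, for any $R>\mathcal E(\mathcal S,\Theta)$, Algorithm 1 with $N=K_0(dL)^2R$ has regret $\lesssim(dL)^3R$ on every instance. Consequently,*

$$\mathcal E(\mathcal S,\Theta)\ \lesssim\ \mathrm{Reg}^*(\mathcal S,\Theta)+\log T\ \lesssim\ (d\log T)^3\,\mathcal E(\mathcal S,\Theta).$$

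The proof has two ingredients. The first shows that errors in the targets cost only their squares, although unsold or missing stock is costly to first order.

**Proposition 1.** *Suppose that in each period a policy either experiments with an arbitrary price or posts (2). Let $\xi_t=1$ in the first case, and let $\xi_t=\|\hat p_t-p_t(I)\|+\|\hat U_t-U_t(I)\|/\ell_t$ in the second. Then $\mathrm{Reg}^\pi(I)\lesssim L+\mathbb E\sum_t\xi_t^2$.*

The second passes from the information level $1$ in Definition 1 to the level that an estimator can guarantee.

**Lemma 1.** *Let $R>\mathcal E(\mathcal S,\Theta)$, let $k\ge1$ be an integer, and let $I=(\mathbf x,\theta)$ and $I'=(\mathbf x,\theta+\Delta)$ be instances. Suppose that $\sum_{s<t}\|\Delta^\top z(x_s,p_s)\|^2\le k^2$ for every feasible path with $\sum_{s<t}\|p_s-p_s(I)\|^2\le k^2R$. Then $\mathrm{Gap}_t(I,I')\le k^2R$.*

The two are joined by an induction. Suppose the past targets were close to the true plan. Then the data collected at those targets and in the experiments are nearly as informative as *any* cheap path around the true plan. Lemma 1 makes the next plan accurate, which continues the induction.

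**Corollary 1 (Separation).** *Under Assumptions 1–3, let*

$$R_0=\max\Big\{\sup_{\mathbf x\in\mathcal S}\mathrm{Reg}^*(\{\mathbf x\},\Theta),\ \sup_{\theta\in\Theta}\mathrm{Reg}^*(\mathcal S,\{\theta\})\Big\}.$$

*Then $R_0\le\mathrm{Reg}^*(\mathcal S,\Theta)\lesssim(dL)^3(R_0+L)$.*

## 5 Explicit Regret Rates

The following lemma makes the critical budget easy to evaluate. Regret above $\sqrt T$ can come only from misjudging the average consumption in the remaining periods.

**Lemma 2.** *Let $I=(\mathbf x,\theta)$ and $I'=(\mathbf x',\theta+\Delta)$ have calendars that agree through period $t$. Put $\mu=\mu(I)$ and*

$$P=\sum_{s\le t}\|\Delta[x_s]\|^2,\qquad F=\frac1{\ell_t}\sum_{s\ge t}\big[f(x'_s,\theta+\Delta,\mu)-f(x_s,\theta,\mu)\big].$$

*Then $\mathrm{Gap}_t(I,I')+P\asymp\min(t,\ell_t)\|F\|^2+P$. If $I'$ is $R$-confusable with $I$ at time $t$, then $P\lesssim1+t/R$.*

In §5.1 and §5.2 we use the single-product model with a known calendar. We add one assumption, and constants may also depend on $r_0$.

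**Assumption 4 (Richness).** $\Theta$ contains a ball of radius $r_0$ around a parameter $\theta_0$ under which all periods have the same demand curve.

### 5.1 Linear Demand

Let $\bar x_t=\ell_t^{-1}\sum_{s\ge t}x_s$ be the mean of the remaining covariates. Define

$$\Phi(\mathbf x)=\min_{w\in[0,1]^T}\sum_{t=1}^T\Big(w_t+\bar x_t^\top\Sigma_t(w)^{-1}\bar x_t\Big),\qquad \Sigma_t(w)=\mathrm{Id}_d+\sum_{s<t}w_sx_sx_s^\top .$$

This is a convex program. The weight $w_t$ is the probability of an experiment in period $t$. The second term is the error in extrapolating from past experiments to the average future customer.

**Theorem 3.** *Under Assumptions 1–4 with $g(u)=u$,*

$$\frac{\Phi(\mathbf x)}{\log T}\lesssim\mathrm{Reg}^*(\{\mathbf x\},\Theta)+\sqrt T,\qquad \mathrm{Reg}^*(\{\mathbf x\},\Theta)\lesssim\Phi(\mathbf x)+\sqrt{dT\log T}.$$

The term $\sqrt{dT\log T}$ is the regret bound of Xu and Wang (2024) for unlimited inventory. Thus $\Phi(\mathbf x)$ measures what the inventory constraint adds on each calendar.

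### 5.2 Trends and Seasonality

Below, $\tau=t/T$, and covariates are scaled by a constant to lie in the unit ball. Constants may depend on $k$ and $H$.

**Corollary 2.** *Under Assumptions 1–4, for any link in the single-product model, the minimax regret with a known calendar is as follows.*

| | Covariates $x_t$ | Minimax regret |
|---|---|---|
| (a) | $(1,\tau,\dots,\tau^k)$, $k\ge1$ | $\tilde\Theta(T^{2k/(2k+1)})$ |
| (b) | $1$ and $\cos2\pi j\tau,\ \sin2\pi j\tau$ for $1\le j\le k$ | $\tilde\Theta(T^{4k/(4k+1)})$ |
| (c) | $(1,\tau^H)$, $H\ge1/2$ | $\tilde\Theta(T^{2H/(2H+1)})$ |
| (d) | $(1,\delta\tau)$, $KT^{-1/4}\le\delta\le1$ | $\tilde\Theta((\delta T)^{2/3})$ |

In (a) and (b) the rate is $T^{1-1/(2d-1)}$. The same calendars allow regret $\tilde O(\sqrt{dT})$ without the inventory constraint. The lower bounds in (a)–(c) perturb only $\alpha$. They therefore hold even when the price coefficient $\beta$ is known, a case in which unconstrained regret is polylogarithmic (Wang, Talluri and Li 2021, Appendix A).

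The proof of (d) also gives a trade-off. On the calendar $(1,\tau)$, a policy with regret $\tilde O(\sqrt T)$ at $\theta_0$ has regret $\tilde\Omega(T^{3/4})$ at another parameter. A minimax policy must therefore pay for extra experiments even when the trend turns out to have no effect.

### 5.3 Independent Covariates without a Forecast

Now let the covariates $X_t\sim\mathcal P_t$ be drawn independently before sales begin, from unknown distributions with uniform mixture $\bar{\mathcal P}$. With $\mathcal W$ the Wasserstein distance, the variation measure of Wang, Talluri and Li (2021) is $\mathcal W_T=\sum_t\mathcal W(\mathcal P_t,\bar{\mathcal P})$. Put

$$\mathcal V_T=\sum_t\mathcal W(\mathcal P_t,\bar{\mathcal P})^2\ \le\ 2\,\mathcal W_T .$$

**Theorem 4.** *Let Assumptions 1–3 hold with $\mathcal S=\mathcal X^T$. Run Algorithm 1 with $N=\sqrt{dLT}$, taking $\mathbf x^{(t)}$ to be the periodic repetition of $x_1,\dots,x_t$. Its expected regret is $\lesssim(dL)^{3/2}\sqrt T+dL\,\mathcal V_T$.*

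The algorithm does not need to know $\mathcal V_T$. For fixed $d$, and under our stronger regularity conditions, a shift of size $\delta$ costs $\tilde O(\delta^2T)$, compared with the earlier bound $O(\delta T)$.

This order is necessary. In the single-product model, compare a constant calendar with one that moves by $\delta v$ at mid-horizon, where $v$ is a unit vector with $|v^\top(\alpha+\mu\beta)|\gtrsim1$. Both have $\mathcal V_T\le\delta^2T$. By (1) and Lemma 2 their gap just before the move is $\gtrsim\delta^2T$, and Theorem 1 applies. This agrees with the lower bound of Wang, Talluri and Li (2021), whose example uses a shift of constant size.

## 6 Conclusion

For fixed dimension, comparing pairs of instances determines the minimax regret of pricing with limited inventory up to logarithms, for any set of possible covariate sequences. Two limitations remain. The general bounds differ by a factor $(d\log T)^3$, and we have removed the polynomial factor in $d$ only for linear demand with a known calendar. We also assume interior optimal prices and shadow prices bounded away from zero. The case in which the seller does not know which resources bind is open.

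## A Appendix for Proofs

After sales end, we let the policy keep posting prices and drawing unserved demands. This does not change its revenue. It defines $C_t$, possibly negative, for all $t\le T+1$. Put

$$\Lambda(I)=\sum_{t\le T}\|p_t-p_t(I)\|^2+\|C_{T+1}\|,\qquad \mathrm{FL}(I)=\sum_tp_t(I)^\top q(x_t,p_t(I);\theta).$$

We use three published inequalities.

- **(BH)** For probability measures $\mathbb P,\mathbb P'$ and any event $B$, we have $\mathbb P(B^c)+\mathbb P'(B)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2).
- **(SN)** Let $z_s$ be predictable, let $e_s$ be conditionally $1$-sub-Gaussian, and put $M_t=\mathrm{Id}+\sum_{s\le t}z_sz_s^\top$. With probability at least $1-\delta$, for all $t$, $\|\sum_{s\le t}e_sz_s\|^2_{M_t^{-1}}\le\log\det M_t+2\log(1/\delta)$ (Abbasi-Yadkori et al. 2011, Theorem 1).
- **(LT)** For symmetric matrices $H$ (fixed) and $Z$ (random), $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ (Tropp 2012, Corollary 3.3).

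### A.1 Ancillary Lemmas and Proof of Proposition 1

**Lemma 3.** *Under Assumptions 1–3:*

*(i) $\Pi(p^*)-\Pi(p)\asymp\|p-p^*\|^2$ and $\Pi(p^*)\asymp1$.*

*(ii) $p^*$ and $f$ are Lipschitz functions of $(\theta[x],\mu)$.*

*(iii) For fixed $x$ and $\theta$, $\|p^*(\mu)-p^*(\mu')\|\asymp\|\mu-\mu'\|$ and $(\mu'-\mu)^\top(f(\mu)-f(\mu'))\gtrsim\|\mu-\mu'\|^2$. In particular $\mu(I)$ is unique.*

*Proof.* (i) The maximizer is interior and the Hessian is bounded, which with Assumption 3(b) gives the first claim. Let $y=p^*-A^\top\mu$. The first-order condition is $q=-(\nabla_pq)^\top y$. Hence $\|y\|\gtrsim\|q\|\gtrsim1$ and $\Pi(p^*)=y^\top q\ge\sigma\|y\|^2$.

(ii) Let $\Pi_1,\Pi_2$ be two profit functions with maximizers $p_1,p_2$. Adding their growth inequalities gives

$$2\sigma\|p_1-p_2\|^2\le(\Pi_1-\Pi_2)(p_1)-(\Pi_1-\Pi_2)(p_2)\le\|p_1-p_2\|\sup_p\|\nabla(\Pi_1-\Pi_2)\|.\tag{3}$$

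The gradient $\nabla\Pi$ is Lipschitz in $(\theta[x],\mu)$ by Assumption 2. So $p^*$ is Lipschitz, and hence so is $f$.

(iii) The profit gradient for $\mu'$ vanishes at $p^*(\mu')$. At $p^*(\mu)$ it equals $(\nabla_pq)^\top A^\top(\mu-\mu')$, whose norm is $\gtrsim\|\mu-\mu'\|$. The bounded Hessian and (ii) give the first claim. The middle expression in (3) is now $(\mu'-\mu)^\top(f(\mu)-f(\mu'))$, which gives the second. ∎

**Lemma 4.** *Every policy satisfies $K^{-1}\mathbb E\Lambda(I)-K\le\mathrm{FL}(I)-\mathrm{Rev}^\pi(I)\le K\,\mathbb E\Lambda(I)+K$.*

*Proof.* Let $T'$ be the first $t$ for which $C_{t+1}$ has a negative coordinate, or $T$ if there is none. Revenue is within $n\bar p$ of $\sum_{t\le T'}p_t^\top D_t$. Let $\Pi_t$ be the profit in period $t$ at $\mu=\mu(I)$, with maximum $\Pi_t^*$. Then $\mathrm{FL}(I)=\sum_t\Pi^*_t+\mu^\top C$. Since $T'$ is a stopping time,

$$\mathrm{FL}(I)-\mathbb E\sum_{t\le T'}p_t^\top D_t=\mathbb E\Big[\sum_{t\le T'}(\Pi_t^*-\Pi_t(p_t))+\sum_{t>T'}\Pi_t^*+\mu^\top C_{T'+1}\Big].$$

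Every coordinate of $C_{T'+1}$ is at least $-n$, and every coordinate of $\mu$ is $\asymp1$. By Lemma 3(i), the right side is comparable, up to additive constants, to the expectation of

$$\Lambda'=\sum_{t\le T'}\|p_t-p_t(I)\|^2+(T-T')+\|C_{T'+1}\| .$$

Clearly $\Lambda\lesssim\Lambda'\lesssim\Lambda+(T-T')$. If $T'<T$ and resource $i$ is exhausted, then $|C_{T+1,i}|\ge\sum_{t>T'}(AD_t)_i$. The conditional mean of this sum is $\gtrsim T-T'$, because $g$ is bounded below and row $i$ of $A$ is nonzero. Thus $\mathbb E(T-T')\lesssim\mathbb E\Lambda$. ∎

**Proof of Proposition 1.** Let $y_t=U_t(I)-C_t$. Then $y_1=0$ and $y_{T+1}=-C_{T+1}$. The increments $y_{t+1}-y_t=A\big(D_t-q(x_t,p_t(I);\theta)\big)$ are bounded. Define

$$h_\ell(y)=\max_{\|\nu\|\le r}\big(\nu^\top y-\tfrac\ell2\|\nu\|^2\big),$$

and let $\nu_t$ attain $h_{\ell_t}(y_t)$. For $\ell\ge1$ the gradient $\nabla h_\ell(y)=\mathrm{Proj}(y/\ell)$ is $1/\ell$-Lipschitz. Also $h_0(y)=r\|y\|$. Therefore

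$$h_{\ell_{t+1}}(y_{t+1})-\tfrac12\|\nu_{t+1}\|^2\le h_{\ell_t}(y_{t+1})\le h_{\ell_t}(y_t)+\nu_t^\top(y_{t+1}-y_t)+K/\ell_t .\tag{4}$$

In a tracking period, $p_t$ is within $K\xi_t$ of $p_t(I)+\chi_t\kappa A^\top\nu_t$. By Assumption 3(a), the conditional mean of $\nu_t^\top(y_{t+1}-y_t)$ before the coin is tossed is at most

$$-\tfrac12\sigma\kappa\|A^\top\nu_t\|^2+K\|\nu_t\|\xi_t\le-\tfrac34\|\nu_t\|^2+K^2\xi_t^2 .$$

The last bound also holds in an experiment, for large $K$, since then $\xi_t=1$ and all terms are bounded. Summing (4) gives

$$r\,\mathbb E\|C_{T+1}\|+\tfrac14\mathbb E\sum_t\|\nu_t\|^2\lesssim L+\mathbb E\sum_t\xi_t^2 .$$

Since $\|p_t-p_t(I)\|\lesssim\xi_t+\|\nu_t\|$, we obtain $\mathbb E\Lambda\lesssim L+\mathbb E\sum_t\xi_t^2$. The lower bound in Lemma 4 gives $\mathrm{OPT}\le\mathrm{FL}+K$, and its upper bound completes the proof. ∎

With exact targets and no experiments, the same argument shows $\mathrm{OPT}(I)\ge\mathrm{FL}(I)-KL$. By Lemma 4, every policy therefore satisfies

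$$\mathbb E_I\Lambda(I)\lesssim\mathrm{Reg}^\pi(I)+L.\tag{5}$$

### A.2 Proofs for Section 3

**Lemma 5.** *Let the calendars of $I$ and $I'$ agree through period $t$, and let $0<R\le\mathrm{Gap}_t(I,I')$. For each policy there is an event $B$, determined by the seed and $D_1,\dots,D_{t-1}$, on which $\sum_{s\le t}\|p_s-p_s(I)\|^2\le R$, and for which*

$$\mathrm{Reg}^\pi(I)+L\gtrsim R\,\mathbb P_I(B^c),\qquad \mathrm{Reg}^\pi(I')+L\gtrsim\mathrm{Gap}_t(I,I')\,\mathbb P_{I'}(B).$$

*Proof.* The variables $p_1,\dots,p_t$ and $C_t$ are the same functions of the seed and $D_1,\dots,D_{t-1}$ in both instances. Put

$$\Psi(I)=\sum_{s\le t}\|p_s-p_s(I)\|^2+\min\big\{\|C_t-U_t(I)\|^2/\ell_t,\ \ell_t\big\}.$$

Under $I$,

$$C_t-U_t(I)=C_{T+1}+\sum_{s\ge t}A\big[q(x_s,p_s;\theta)-q(x_s,p_s(I);\theta)\big]+\sum_{s\ge t}A\epsilon_s .$$

Bound the three terms using $\min(a^2/\ell,\ell)\le|a|$, the Cauchy–Schwarz inequality, and orthogonality of the shocks. This gives $\mathbb E_I\Psi(I)\lesssim\mathbb E_I\Lambda(I)+1$. The same holds for $I'$.

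Since $\|U_t(I)-U_t(I')\|\lesssim\ell_t$, the triangle inequality gives $\Psi(I)+\Psi(I')\ge2\eta\,\mathrm{Gap}_t(I,I')$ for a constant $\eta\in(0,1]$. Take $B=\{\Psi(I)\le\eta R\}$. On $B$ we have $\Psi(I')\ge\eta\,\mathrm{Gap}_t(I,I')$. Now apply (5). ∎

**Proof of Theorem 1.** Modify the policy as follows. The first time its next price would push $\sum_s\|p_s-p_s(I)\|^2$ above $R$, it switches permanently to the prices $p_s(I)$.

Regard the event $B$ of Lemma 5 as a fixed set of seeds and demand sequences. The two policies post the same prices on $B$, so the modification changes neither $\mathbb P_I(B)$ nor $\mathbb P_{I'}(B)$.

Under the modified policy, confusability gives $\sum_{s<t}\|(\theta'-\theta)^\top z_s\|^2\le1$ on every path. The link is Lipschitz and bounded away from $0$ and $1$. By the chain rule, the divergence between the two laws of the seed and $D_1,\dots,D_{t-1}$ is $O(1)$. So (BH) gives $\mathbb P_I(B^c)+\mathbb P_{I'}(B)\gtrsim1$, and Lemma 5 completes the proof. ∎

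### A.3 Proofs for Section 4

**Proof of Lemma 1.** Let $I_j=(\mathbf x,\theta+j\Delta/k)$, which is an instance by convexity. We show by induction that $\mathrm{Gap}_t(I,I_j)\le j^2R$.

Suppose this holds for some $j<k$. A price path within distance $\sqrt R$ of the prices of $I_j$ is within $(j+1)\sqrt R\le k\sqrt R$ of the prices of $I$. On such a path, $\sum_{s<t}\|(\Delta/k)^\top z(x_s,p_s)\|^2\le1$. So $I_{j+1}$ is $R$-confusable with $I_j$. Since $R>\mathcal E$, we have $\mathrm{Gap}_t(I_j,I_{j+1})<R$. The triangle inequality completes the step. ∎

**Lemma 6.** *There is $\Gamma\asymp dL$, independent of $N$, such that with probability at least $1-2/T$, Algorithm 1 satisfies $\|\tilde\theta_t-\theta\|^2_{G_{t-1}}\le\Gamma$ for all $t$.*

*Proof.* Let $M_t=\mathrm{Id}+\sum_{s\le t}z_sz_s^\top$. The objective defining $\hat\theta_t$ is $\underline g$-strongly concave on $\Theta$ in the norm $\|\cdot\|_{M_t}$. Its gradient at the true parameter is $\sum_{s\le t}z_s\epsilon_s^\top-\underline g\theta$. Comparing its values at $\hat\theta_t$ and $\theta$ gives

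$$\|\hat\theta_t-\theta\|_{M_t}\le\frac2{\underline g}\Big\|\sum_{s\le t}z_s\epsilon_s^\top\Big\|_{M_t^{-1}}+2\bar\theta .$$

Applying (SN) to each product shows that this is $O(\sqrt{dL})$ for all $t$, with probability at least $1-1/T$.

Next let $Z_s=z_sz_s^\top/(1+n\bar p^2)$, and let $\bar Z_s$ be its conditional mean before the price is drawn. Since $0\preceq Z_s\preceq\mathrm{Id}$, we have $e^{-Z_s}\preceq\mathrm{Id}-Z_s/2$. By (LT), the process $\operatorname{tr}\exp\sum_{s\le t}(\bar Z_s/2-Z_s)$ is a supermartingale. Ville's inequality gives, with probability at least $1-1/T$,

$$\tfrac12\sum_{s\le t}\bar Z_s\preceq\sum_{s\le t}Z_s+\log\big((n+1)dT\big)\,\mathrm{Id}\qquad\text{for all }t.$$

Moreover, $G_s-G_{s-1}\preceq K\bar Z_s$. In a tracking period this holds because $\hat p_s$ is posted with probability at least $1/2$. In an experiment it holds because $\mathbb E[(1,p)(1,p)^\top]$ is positive definite for a random vertex $p$. Hence $G_t\preceq K(M_t+L\,\mathrm{Id})$, and $\|\hat\theta_t-\theta\|_{G_t}^2\lesssim dL$.

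Finally, let $t_0\le t$ be the last refit. Then $G_{t-1}\succeq G_{t_0-1}$, and their determinants have ratio at most $2$. So $G_{t-1}\preceq2G_{t_0-1}$. ∎

**Proof of Theorem 2.** Let $I=(\mathbf x,\theta)$ be the true instance and put $\tilde I_t=(\mathbf x,\tilde\theta_t)$. Define the learning error and the forecast error by

$$\gamma_t=\max_{s\le t}\mathrm{Gap}_s(I,\tilde I_s),\quad\gamma_0=0,\qquad \gamma'=\max_{s\le T}\mathrm{Gap}_s(\tilde I_s,\hat I_s).$$

*Step 1: from gaps to regret.* There are at most $1+\log_2\det G_T\lesssim dL$ refits, and $\tilde I_s$ is constant between refits. Use the gap at the last period of each such block, truncated at $t$. This gives $\sum_{s\le t}\|p_s(\tilde I_s)-p_s(I)\|^2\lesssim dL\gamma_t$.

Through period $s$, the prices of $\tilde I_s$ and $\hat I_s$ differ only through their shadow prices. By Lemma 3(iii) these $s$ price differences are comparable to one another, so $\|\hat p_s-p_s(\tilde I_s)\|^2\lesssim\gamma'/s$. Hence

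$$\sum_{s\le t}\|\hat p_s-p_s(I)\|^2\le K_1dL(\gamma_t+\gamma'),\tag{6}$$

where $K_1\ge1$ does not depend on $N$.

Also $\|\hat U_t-U_t(I)\|^2/\ell_t^2\le2(\gamma_T+\gamma')/\ell_t$. Each experiment multiplies $\det W_t$ by at least $1+1/N$, so there are $O(NdL)$ experiments. Altogether,

$$\sum_t\xi_t^2\lesssim dL\,(N+\gamma_T+\gamma').\tag{7}$$

*Step 2: the forecast error.* The instances $\tilde I_s$ and $\hat I_s$ have the same parameter and the same first $s$ covariates. They are therefore $R$-confusable at time $s$, and $\gamma'\le R$.

*Step 3: the learning error.* Work on the event of Lemma 6. Put $k=\lceil\sqrt{(10+n\bar p^2)\Gamma}\rceil$, and choose $K_0$ so that $N\ge2K_1dLk^2R$. We show by induction that $\gamma_t\le k^2R$.

Let $\Delta=\tilde\theta_t-\theta$. Write $\sum^{\rm ex}$ and $\sum^{\rm tr}$ for sums over the experiments and the tracking periods before $t$. Lemma 6 says that

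$$\|\Delta\|^2+{\sum}^{\rm ex}\|\Delta[x_s]\|^2+{\sum}^{\rm tr}\|\Delta^\top z(x_s,\hat p_s)\|^2\le\Gamma .\tag{8}$$

In a tracking period $s<t$ we have $x_s^\top W_{s-1}^{-1}x_s\le1/N$ and $G_{t-1}\succeq\mathrm{Id}\otimes W_{s-1}$. The Cauchy–Schwarz inequality then gives

$$\|\Delta[x_s]\|^2\le\Gamma/N .\tag{9}$$

Take any feasible path $(p'_s)$ with $\sum_{s<t}\|p'_s-p_s(I)\|^2\le k^2R\le N$. By the induction hypothesis and (6), $\sum_{s<t}\|p'_s-\hat p_s\|^2\le4N$. Therefore

$$\begin{aligned}\sum_{s<t}\|\Delta^\top z(x_s,p'_s)\|^2&\le(1+n\bar p^2){\sum}^{\rm ex}\|\Delta[x_s]\|^2+2{\sum}^{\rm tr}\|\Delta^\top z(x_s,\hat p_s)\|^2+\frac{2\Gamma}N{\sum}^{\rm tr}\|p'_s-\hat p_s\|^2\\&\le(10+n\bar p^2)\Gamma\le k^2 .\end{aligned}$$

Lemma 1 gives $\mathrm{Gap}_t(I,\tilde I_t)\le k^2R$, which completes the induction.

By (7), $\sum_t\xi_t^2\lesssim(dL)^3R$ on the event of Lemma 6. Off that event, $\sum_t\xi_t^2\lesssim T$. Proposition 1 gives the regret bound. The final display follows from Theorem 1 and the choice $R=2\mathcal E$. ∎

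**Proof of Corollary 1.** The first inequality is immediate. For the second, suppose that $(\mathbf x',\theta')$ is $R$-confusable with $(\mathbf x,\theta)$ and that their gap is at least $R\ge4$. Insert $(\mathbf x,\theta')$ between them. Both resulting pairs are $(R/4)$-confusable, and one has gap at least $R/4$. So

$$\mathcal E(\mathcal S,\Theta)\le4\max\Big\{\sup_{\mathbf x}\mathcal E(\{\mathbf x\},\Theta),\ \sup_\theta\mathcal E(\mathcal S,\{\theta\})\Big\}.$$

Apply Theorem 2 on the left and Theorem 1 on the right. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 2.** Let $e=\|\mu(I')-\mu\|$ and $Y=U_t(I')-U_t(I)$. By Lemma 3(ii) and (iii),

$$\mathrm{Gap}_t(I,I')+P\asymp te^2+\|Y\|^2/\ell_t+P .$$

We also have

$$\|Y-\ell_tF\|\lesssim\ell_te,\qquad\|Y\|\lesssim\sqrt{tP}+te,\qquad Te\lesssim\sqrt{tP}+\ell_t\|F\| .$$

The first bound is Lipschitz continuity in $\mu$. For the second, both plans consume $C$ in total, so $-Y$ is their difference in consumption before period $t$. For the third, sum Lemma 3(iii) over all periods of $I'$ to obtain $Te\lesssim\|\sum_sf(x_s',\theta+\Delta,\mu)-C\|$. Then substitute $C=\sum_sf(x_s,\theta,\mu)$ and split the sum at $t$.

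The first bound gives $\min(t,\ell_t)\|F\|^2\lesssim\|Y\|^2/\ell_t+te^2$. Conversely, the third gives $te^2\lesssim P+\min(t,\ell_t)\|F\|^2$. The same upper bound holds for $\|Y\|^2/\ell_t$, by the second bound if $t\le\ell_t$ and by the first otherwise.

For the last claim, let $\eta=\min(\rho,\sqrt{R/t})$. Apply confusability to the path $p_s(I)$ and to the $n$ paths that raise one product's price by $\eta$ in every period. Taking differences bounds the price coefficients in $\Delta[x_s]$, and the first path then bounds the intercepts. Thus $\sum_{s<t}\|\Delta[x_s]\|^2\lesssim1+\eta^{-2}$. The term $s=t$ is $O(1)$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $\varepsilon=\sqrt{dL/T}$. We may assume $\varepsilon\le1$, since regret is always $O(T)$. Take a minimizer in the definition of $\Phi$ and raise each weight to at least $\varepsilon$. Call the result $w$ and write $\Sigma_t=\Sigma_t(w)$. Its objective value is at most $\Phi+\varepsilon T$.

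In period $t$, experiment with probability $w_t$ by posting $\underline p$ or $\bar p$ with equal probability. Define the row vector

$$Y_t=\frac{2D_t}{\bar p-\underline p}(-\underline p,\,1)\ \text{ after an experiment at }\bar p,\qquad Y_t=\frac{2D_t}{\bar p-\underline p}(\bar p,\,-1)\ \text{ after one at }\underline p,$$

and $Y_t=0$ otherwise. Given the past, $Y_t$ has mean $w_t(x_t^\top\alpha,x_t^\top\beta)$ and second moment $O(w_t)$. Set $(\hat\alpha_t,\hat\beta_t)=\Sigma_t^{-1}\sum_{s<t}x_sY_s$. For a fixed vector $y$, the bias and variance give

$$\mathbb E\big[y^\top(\hat\alpha_t-\alpha)\big]^2+\mathbb E\big[y^\top(\hat\beta_t-\beta)\big]^2\lesssim y^\top\Sigma_t^{-2}y+\sum_{s<t}w_s(y^\top\Sigma_t^{-1}x_s)^2=\|y\|^2_{\Sigma_t^{-1}} .$$

For linear demand the plan is

$$\mu=\frac{2C/T-\bar x_1^\top\alpha}{\bar x_1^\top\beta},\qquad p_t(I)=\frac\mu2-\frac{x_t^\top\alpha}{2x_t^\top\beta},\qquad \frac{U_t(I)}{\ell_t}=\frac{\bar x_t^\top(\alpha+\mu\beta)}2 .$$

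Substitute the estimates of these inner products, clipping intercepts to $[-\bar\theta,\bar\theta]$, slopes to $[-\bar\theta,-\sigma]$, and the price to $[\underline p+\rho,\bar p-\rho]$. These maps are Lipschitz. Use the results as the targets in (2) whenever there is no experiment. Then

$$\mathbb E\xi_t^2\lesssim w_t+\|x_t\|^2_{\Sigma_t^{-1}}+\|\bar x_t\|^2_{\Sigma_t^{-1}}+\|\bar x_1\|^2_{\Sigma_t^{-1}} .$$

We have $\varepsilon\|x_t\|^2_{\Sigma_t^{-1}}\le2\log(\det\Sigma_{t+1}/\det\Sigma_t)$, so the second terms sum to $O(dL/\varepsilon)$. Also $\bar x_1=T^{-1}\sum_{s<t}x_s+(\ell_t/T)\bar x_t$, and $\|\sum_{s<t}x_s\|^2_{\Sigma_t^{-1}}\le t/\varepsilon$ by the Cauchy–Schwarz inequality. Proposition 1 now gives regret $\lesssim\Phi+\varepsilon T+dL/\varepsilon$.

*Lower bound.* The plan of $I_0=(\mathbf x,\theta_0)$ has a constant price $p_0$. Its shadow price $\mu_0$ satisfies $p_0-\mu_0\gtrsim1$ by Lemma 3(i). Given a policy, put

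$$w_s=\max\big\{\mathbb E_{I_0}(p_s-p_0)^2/\bar p^2,\ T^{-1/2}\big\},\qquad\Sigma_t=\Sigma_t(w).$$

By (5), $\sum_sw_s\lesssim\mathrm{Reg}^\pi(I_0)+\sqrt T$, so we are done if $\sum_sw_s\ge\Phi/2$. Otherwise $\sum_t\|\bar x_t\|^2_{\Sigma_t^{-1}}\ge\Phi/2$. Since $\sum_t1/\min(t,\ell_t)\lesssim L$, some $t$ satisfies

$$\min(t,\ell_t)\|\bar x_t\|^2_{\Sigma_t^{-1}}\gtrsim\Phi/L .$$

Let $v=\Sigma_t^{-1}\bar x_t/\|\bar x_t\|_{\Sigma_t^{-1}}$, so that $\|v\|_{\Sigma_t}=1$. Let $I_1$ have parameter $\theta_0+\eta(-p_0v,v)$, where $\eta=r_0/(1+\bar p)$. The divergence $\mathrm{KL}(\mathbb P_{I_0}\|\mathbb P_{I_1})$ on the history before period $t$ is

$$\lesssim\sum_{s<t}\mathbb E_{I_0}(p_s-p_0)^2(x_s^\top v)^2\lesssim1 .$$

In Lemma 2 we have $P\lesssim\sqrt T$ and $|F|=\frac\eta2(p_0-\mu_0)\|\bar x_t\|_{\Sigma_t^{-1}}$. Hence $\mathrm{Gap}_t(I_0,I_1)+\sqrt T\gtrsim\Phi/L$. If this gap is zero, we are done. Otherwise apply Lemma 5 with $R=\mathrm{Gap}_t(I_0,I_1)$, together with (BH). ∎

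**Proof of Corollary 2.** By Theorem 2 it suffices to evaluate $\mathcal E$ for large $T$. Consider an $R$-confusable pair with gap at least $R$. The calendar is known, so $|F|\lesssim\max_s\|\Delta[x_s]\|\le\|\Delta\|$. Lemma 2 gives

$$R\lesssim t\|\Delta\|^2\lesssim t,\qquad P\lesssim t/R .\tag{10}$$

For upper bounds on $R$ we may therefore assume that $t$ exceeds a large constant.

*Cases (a)–(c).* Put $H=k$ in (a) and $H=2k$ in (b). After a fixed change of basis, the covariates have the form $\tau^{h_j}(1+O(\tau))$, with distinct exponents $h_j\in[0,H]$. In (b) this holds because they form a fundamental system of a constant-coefficient differential equation of order $2k+1$.

Rescale coordinate $j$ by $(t/T)^{-h_j}$. As $t\to\infty$ and $t/T\to0$, the rescaled matrix $t^{-1}\sum_{s\le t}x_sx_s^\top$ tends to the positive definite Gram matrix of the functions $u^{h_j}$ on $[0,1]$. Using monotonicity in $t$ when $t/T$ is not small, we obtain

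$$\lambda_{\min}\Big(\sum_{s\le t}x_sx_s^\top\Big)\gtrsim t(t/T)^{2H}.$$

By (10), $\|\Delta\|^2\lesssim(T/t)^{2H}/R$. Since $2H\ge1$ and $t\gtrsim R$, it follows that

$$R\lesssim t^{1-2H}T^{2H}/R\lesssim(T/R)^{2H}.$$

Thus $\mathcal E\lesssim T^{2H/(2H+1)}$.

For the converse, choose $v$ with $x_s^\top v=\phi(s/T)$, where $\phi(\tau)=\tau^H$ in (a) and (c), and $\phi(\tau)=\sin^{2k}(\pi\tau)$ in (b). Perturb $\theta_0$ by $\Delta=(\eta v,0)$ for a small constant $\eta$, and take $t=\lfloor T^{2H/(2H+1)}\rfloor$. Then $P\le1$, and the pair is confusable for every budget. By (1), $F\gtrsim1$. Lemma 2 gives $\mathrm{Gap}_t\gtrsim t$, so $\mathcal E\gtrsim t$.

*Case (d).* Write $\Delta[x_s]=u+v\,\delta s/T$, where $u$ and $v$ are bounded vectors. Then $P\gtrsim t\big(\|u\|^2+\|v\|^2\delta^2t^2/T^2\big)$. By (10), $\|u\|^2\lesssim1/R$ and $\|v\|\lesssim T/(\delta t\sqrt R)$. Lemma 2 and $\|v\|^2\lesssim\|v\|$ give

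$$R\lesssim P+t\|u\|^2+t\delta^2\|v\|^2\lesssim T/R+\delta T/\sqrt R .$$

Hence $\mathcal E\lesssim\sqrt T+(\delta T)^{2/3}\lesssim(\delta T)^{2/3}$.

For the converse, take any $R\le T$ for which $\delta\sqrt R$ exceeds a large constant, and let $t=\lfloor T/(\delta\sqrt R)\rfloor$. Perturb $\theta_0$ by $\Delta=\eta(-p_0e_2,e_2)$, where $e_2=(0,1)$ and $\eta\le1$ is a small constant. For $s\le t$ we have $|\Delta^\top z(x_s,p)|\le|p-p_0|/\sqrt R$, so the pair is $R$-confusable. Moreover $P\lesssim t/R$, and $|F|\gtrsim\delta$ by (1). Lemma 2 gives

$$\mathrm{Gap}_t\gtrsim t\delta^2\gtrsim\delta T/\sqrt R .$$

The choice $R=(\delta T)^{2/3}$ proves (d). The trade-off stated after the corollary follows from Theorem 1 and the same pair, with $\delta=1$ and $R$ a large multiple of $\mathrm{Reg}^\pi(\mathbf x,\theta_0)+\sqrt T$. ∎
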